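# Every Pose of a Generic Spring-Compensated PenduMAV Is Almost Globally Stabilizable with Nonnegative Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PenduMAV of Ali, Sablé, Gabellieri and Franchi is a six-input multirotor that hovers without internal forces. Its known stabilization theorem is local, uses dynamic feedback, and assumes an invertible decoupling matrix and a bound on the zero dynamics. We remove both assumptions for the spring-compensated square vehicle with identical passive links and alternating propeller senses. For all design parameters outside a proper algebraic set, every base pose in $SE(3)$ is locally stabilized by a smooth static feedback. One preliminary maneuver extends the basin to almost every initial state, with thrusts that are nonnegative but not bounded a priori. For arbitrary parameters the same holds at almost every pose, if the maneuver may use thrusts of both signs. We also prove that, for every such design, the original controller is unstable on an open set of poses where its decoupling matrix is invertible.

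## I. Introduction

An omnidirectional Multirotor Aerial Vehicle (MAV) can hold its main body at any attitude. This usually costs extra actuators, or thrusts that cancel each other. The PenduMAV [1] avoids both costs. Three of its propellers hang from passive universal joints, and two servomotors orient the fourth.

*Research Problems and Related Work:* Four properties are sought in [1]: six inputs, an equilibrium at each pose, no internal forces, and stabilizability. This paper concerns the last.

Theorem 1 of [1] linearizes the base twist by dynamic feedback wherever a decoupling matrix $D_2$ is invertible. It ties the stability of the zero dynamics to the inequality
$$\|\tilde f\|<\lambda_{\min}(D_f)\,\|\dot q_p\|/\|D_3\|,$$
required at all non-equilibrium points of the zero dynamics manifold. Here $q_p$ collects the passive joint angles, $\tilde f$ the thrusts of the passive links, $D_f$ the friction coefficients and $D_3$ the drag terms. The inequality fails wherever $\dot q_p=0$ and $D_3\ne0$. The theorem therefore does not decide which poses can be stabilized, and it says nothing about distant initial states.

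*State of the Art:* We know of no stabilization result for this vehicle beyond [1]. The result for its planar precursor [2] is local, excludes the vertical attitude, and checks the zero dynamics numerically. Unstable zero dynamics caused by small actuator couplings are familiar from VTOL aircraft [3]. Local exponential stability of hovering under such couplings was recently proved in [4], for a single rigid body.

We build on several classical ideas:

- Aeyels [5] stabilized critical modes through nonlinear feedback terms.
- Lewis and Murray [6] expressed accessibility of mechanical systems by symmetric products.
- Lobry and Bonnard [7], [8] derived controllability from recurrence; see [9] for a mechanical application.
- Sanfelice and Teel [10] combined open-loop maneuvers with local stabilizers.

**Table I: Nomenclature**

| Symbol | Description |
|---|---|
| $(p,R)$, $n=R^Te_3$ | Base pose; upward direction in the base frame |
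| $\alpha_j,\beta_j$ | Joint angles of unit $j$ ($q_{j1},q_{j2}$ in [1]) |
| $q_p\in\mathbb T^6$ | Angles of the passive units $j=2,3,4$ |
| $r_j,\ d_j,\ f_j,\ k_j$ | Pivot, axis, thrust and drag ratio of propeller $j$ |
| $m_b,\ m,\ m_5,\ m_t$ | Masses of the base, a passive link, the active link and the vehicle |
| $a,\ c,\ b$ | Pivot spacing; pivot-to-CoM distance; joint friction |
| $I,\ I_z$ | Transverse and axial inertia of a passive link about its pivot |
| $J_b=\operatorname{diag}(J_1,J_2,J_3)$ | Base inertia |

*Contributions:* For the spring-compensated vehicles of Sec. II we prove the following.

1. **Every pose, by static feedback.** For a generic design, each pose is locally stabilized by a smooth static feedback. This includes poses where $D_2$ is singular and poses where the joints are in gimbal lock. For an arbitrary design, it holds at almost every pose (Theorem 1).
2. **Exponential rate.** Among these poses, and away from gimbal lock, an explicit $3\times3$ determinant decides whether the hovering state and input can be made exponentially stable (Theorem 1).
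3. **Almost global basin.** A maneuver of arbitrarily short duration brings almost every state into the local basin. For a generic design it needs only nonnegative thrust (Proposition 2).
4. **Limits of feedback linearization.** For every design, the controller of [1] is well defined but unstable on an open set of poses (Proposition 3).

The proofs are in the Appendix.

## II. Vehicle Design and Dynamical Model

### A. Mechanical Design

We use the model of [1] with three identical passive links, as in the vehicle simulated there. The four pivots form a square centered at the center of mass (CoM) of the base, and adjacent propellers turn in opposite senses:
$$r_2-r_5=ae_1,\quad r_4-r_5=ae_2,\quad r_3-r_5=a(e_1+e_2),\qquad k_2=k_4=-k_3=-k_5=k .$$
Vectors are written in the base frame. Propeller $j$ applies the force $f_jd_j$ at its pivot and the torque $k_jf_jd_j$, where $d_j=R_x(\alpha_j)R_y(\beta_j)e_3$. A passive link has its CoM at $r_j-cd_j$. The active link is a point mass at $r_5$. The input is $u=(f_2,\dots,f_5,\dot\alpha_5,\dot\beta_5)\in\mathbb R^6$.

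In the joint design PJD$_2$ of [1], a spring applies the torque $-k_jf_{je}\sin\beta_j$ to each passive angle $\alpha_j$, where $f_{je}$ is the hovering thrust. PJD$_1$ has no spring. We consider PJD$_2$ unless we say otherwise.

A *design* is a choice of $k\neq0$ and of positive $m_b,m,m_5,a,c,b,I,I_z,J_1,J_2,J_3$ with $I>mc^2$ and $m_5<m_b+5m$. The last inequality makes the hovering thrusts positive. A statement holds for a *generic* design if it holds outside the zero set of some nonzero polynomial in these parameters.

### B. Equations of Motion

Move each link mass to its pivot, and take the CoM of the resulting rigid body as origin. Then $r_5$ is a negative multiple of $e_1+e_2$. Let $J$ be the inertia of this body. It has $e_3$ as a principal axis, and $J-J_b$ does not depend on $J_b$. Sums without limits run over $j=2,3,4$.

Write a tangent vector to $Q=SE(3)\times\mathbb T^6$ as $z=(\xi,\theta,\varphi_j,\psi_j)$. Its entries are the base translation, the base rotation, and the increments of $\alpha_j$ and $\beta_j$. Put
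$$\xi_j=\xi+\theta\times r_j,\qquad y_j=\xi_j+k_j\theta,\qquad \theta_j=\theta+\varphi_je_1+\psi_jR_x(\alpha_j)e_2 .$$
The mass matrix is given by
$$z^TMz=m_t|\xi|^2+\theta\cdot J\theta+\sum\big[I|\theta_j\times d_j|^2+I_z(\theta_j\cdot d_j)^2-2mc\,\xi_j\cdot(\theta_j\times d_j)\big].\tag{1}$$
The first two blocks of $Mz$ are the linear momentum $\Pi(z)=m_t\xi-mc\sum\theta_j\times d_j$ and the angular momentum $\Lambda(z)$. The virtual work of the applied forces is
$$\sum_{j=2}^5f_j\,d_j\cdot y_j-g\,n\cdot\Pi(z)+\sum\big[k_j(f_j-f_{je})\varphi_j\sin\beta_j-b(\dot\alpha_j\varphi_j+\dot\beta_j\psi_j)\big].\tag{2}$$
The Lagrange–d'Alembert equations of (1)–(2) are the system $\Sigma_1$ of [1] with the springs included. Its state is $x\in TQ\times\mathbb T^2$.

## III. Study of the Equilibria and of Their Uncontrollable Modes

This section identifies the non-decaying modes that the linearized vehicle cannot control. The result is Proposition 1.

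### A. Hovering Equilibria

The hovering thrusts are
$$f_{2e}=f_{4e}=\tfrac g4m_t,\qquad f_{3e}=\tfrac g4(m_b+5m-m_5),\qquad f_{5e}=\tfrac g4(m_b+m+3m_5).$$
For $m_5=m$ they are those of [1, Prop. 1]. They satisfy
$$\sum_{j=2}^5f_{je}=m_tg,\qquad\sum_{j=2}^5f_{je}r_j=0,\qquad\sum_{j=2}^5k_jf_{je}=0,\qquad 0<f_{3e}<2f_{2e}.\tag{3}$$
By (2) and (3), any rest state with all $d_j=n$ is an equilibrium for $u_e=(f_e,0,0)$, and it has no internal forces. We attach one such state $x_e$ to each pose.

- If $n\ne\pm e_1$, all four units take the angles $(\alpha,\beta)$ defined by $R_x(\alpha)R_y(\beta)e_3=n$ and $\cos\beta>0$.
- If $n=\pm e_1$, we call the pose *locked*. All $\beta_j$ equal $\beta=\pm\pi/2$, and $\alpha_j$ only spins link $j$ about its vertical axis. We take $\alpha_2=\alpha_3=\alpha_4=\alpha=0$ and $\alpha_5=\pi/2$.

Let $C=\cos\beta$ and $S=\sin\beta$. Let $(h,v,n)$ be the columns of $R_x(\alpha)R_y(\beta)$, so that $e_1=Ch+Sn$. The subscripts $h,v,n$ denote components in this frame.

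**Remark 1.** No result for every pose can hold for PJD$_1$. At a locked pose its joint balance reads $\cos\beta_j=0$ and $k_jf_j\sin\beta_j=0$, so $f_2=f_3=f_4=0$. Propeller 5 must then carry the whole weight, and nothing balances its drag torque. Hence PJD$_1$ has no equilibrium there.

### B. Hidden Modes

The linearization at $(x_e,u_e)$ has the form
$$M\ddot q+D\dot q+Kq=B\,\delta(f,\alpha_5,\beta_5),\qquad B\in\mathbb R^{12\times6}.$$

**Definition 1.** A *hidden mode* is a pair $(s,z)$ with $\operatorname{Re}s\ge0$ and $0\neq z\in\mathbb C^{12}$ such that $z^T(s^2M+sD+K)=0$ and $z^TB=0$. A pose is *admissible* if it has no hidden mode with $s\ne0$.

Hidden modes are exactly the failures of the Hautus stabilizability test. The corresponding left eigenvector of the state matrix is the functional
$$\ell=z^T\big(M\dot q+(sM+D)q\big).\tag{4}$$

Let $P(s)=(IC^2+I_zS^2)s^2+bs+mgcC^2$. At a pose that is not locked, set $\xi=k\theta+r_5\times\theta$, so that $\xi_j$ and $y_j$ are linear in $\theta$. Define a $3\times3$ matrix $H(s)$ by its rows, for $j=2,3,4$:
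$$H_j(s)\theta=y_{j,n}-\frac{k_jS}{P(s)}\Big[C(Is^2+mgc)\theta_h+SI_zs^2\theta_n+C\big(mcs^2\xi_{j,v}+f_{je}y_{j,v}\big)\Big].\tag{5}$$

**Definition 2.** A pose that is not locked is *regular* if $\det H(0)\ne0$, and *singular* otherwise.

The level pose is regular, with $\det H(0)=4a^2k$. By analyticity, almost every pose is regular. A $90^\circ$ roll is singular, since $H(0)e_1=0$ there.

**Proposition 1 (Hidden Modes of the System).** *Write $\Phi=\sum\varphi_j$ and $\Psi=\sum\psi_j$.*

1. *A regular pose has no hidden mode with $s=0$. A singular pose has exactly one up to scale, and it satisfies $(\Phi,\Psi)\ne0$.*
2. *A locked pose is admissible, and each of its hidden modes satisfies $(\varphi_2,\varphi_3,\varphi_4)\neq0$.*
3. *For every design, almost every pose is admissible.*
4. *Fix all parameters except $J_b$. For $(J_1,J_2,J_3)$ outside a proper algebraic set, every pose is admissible. In particular, every pose of a generic design is admissible.*

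*Proof.* See Appendix C. ∎

## IV. Stabilization of the Equilibria

Theorem 1 is the main result. Its global part rests on the steering property in Proposition 2.

**Theorem 1 (Local and Almost Global Stabilization).** *Consider PJD$_2$ at an admissible pose. This covers every pose of a generic design and almost every pose of any design.*

1. *There is a smooth static feedback near $x_e$, equal to $u_e$ at $x_e$, under which $x_e$ is Lyapunov stable and the following holds.*
   - *At a regular pose, $x_e$ is locally exponentially stable.*
   - *At a singular pose, $x_e$ is locally asymptotically stable.*
   - *At a locked pose, each nearby trajectory converges exponentially to an equilibrium that differs from $x_e$ only in the spin angles $\alpha_2,\alpha_3,\alpha_4$.*
2. *At a singular pose, no time-invariant $C^1$ feedback, static or dynamic, makes $x_e$ exponentially stable with equilibrium input $u_e$.*
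3. *There is a closed null set $\mathcal K\subset\mathbb T^6$, independent of the pose, with the following property. Let $T>0$, and let $x(0)$ be any state with $q_p(0)\notin\mathcal K$. Then a piecewise constant input of duration less than $T$, followed by the feedback of Statement 1, produces the convergence described there. Near $x_e$ this maneuver is omitted, so Lyapunov stability is retained.*
4. *For a generic design, Statement 3 holds with all four thrusts nonnegative at all times.*

*Proof.* See Appendix D. ∎

In every case the base converges to the prescribed pose and hovers there without internal forces. The initial pose and velocities are unrestricted.

**Proposition 2 (Exact Steering in Small Time).** *For every design, with PJD$_1$ or PJD$_2$, there is a closed null set $\mathcal K\subset\mathbb T^6$ with the following property. Any state with $q_p\notin\mathcal K$ can be steered to any other such state by a piecewise constant input, in arbitrarily short time. For a generic design, this holds with $f_2=f_3=f_4=0$ and $f_5\ge0$.*

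*Proof.* See Appendix E. ∎

So the active unit alone controls all twelve mechanical degrees of freedom of a generic vehicle. Proposition 2 also gives an almost global extension of any local stabilizer of PJD$_1$.

## V. Comparison with Dynamic Feedback Linearization

It is argued in [1, Sec. IV] that static feedback cannot stabilize the vehicle, because it has no vector relative degree. That fact only excludes static input–output linearization, and Theorem 1 shows that static stabilization is possible. The next result shows that Theorem 1 cannot be obtained from a finer analysis of the linearizing controller.

**Proposition 3 (Unstable Zero Dynamics).** *For every design with PJD$_2$, there is a nonempty open set of poses at which $D_2$ is invertible and the linearized zero dynamics has an eigenvalue with positive real part. At these poses $x_e$ is unstable under the controller of [1, Thm. 1 and Prop. 2], for all gains.*

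*Proof.* See Appendix F. ∎

Theorem 1 stabilizes almost all of these poses exponentially, and it stabilizes all of them if the design is generic.

## VI. Conclusion

A generic spring-compensated PenduMAV can be stabilized at every pose, from almost every state, with nonnegative thrust. The controller is a smooth static feedback preceded by at most one open-loop maneuver.

Three questions remain open. We do not know whether $\mathcal K$ can be taken empty. We have not decided whether the particular numerical design simulated in [1] is generic, so only the statements for arbitrary designs are proved for it. Finally, our maneuver uses large thrusts and servo rates. The model of [1] allows them, but a version with actuator limits would need a further argument.

## Appendix

### A. Explicit Equations of the Hidden Modes

*Input columns.* By (2), the condition $z^TB=0$ reads
$$y_{j,n}+k_jS\varphi_j=0\quad(j=2,3,4),\qquad\begin{cases}y_5=0&\text{if the pose is not locked,}\\ y_{5,n}=y_{5,v}=0&\text{if it is locked.}\end{cases}\tag{6}$$
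In the locked case we used $\partial d_5/\partial\alpha_5=0$ and $\partial d_5/\partial\beta_5=Se_2=Sv$. Note that $y_5=0$ means $\xi=k\theta+r_5\times\theta$.

*Joint columns.* Turning link $j$ by $\delta\in\operatorname{span}(e_1,v)$ changes $d_j$ by $\delta\times n$. By (1) and (2), the corresponding entry of $z^T(s^2M+K)$ is
$$\big[(Is^2+mgc)\,\theta_j\times n-mcs^2\xi_j-f_{je}y_j\big]\cdot(\delta\times n)+I_zs^2\theta_{j,n}\delta_n .$$
Taking $\delta=v$ and $\delta=e_1$, and adding friction, gives
$$(Is^2+mgc)(\theta_v+\psi_j)+bs\psi_j=mcs^2\xi_{j,h}+f_{je}y_{j,h},\tag{7}$$
$$P(s)\varphi_j+C(Is^2+mgc)\theta_h+SI_zs^2\theta_n+C\big(mcs^2\xi_{j,v}+f_{je}y_{j,v}\big)=0.\tag{8}$$
If $C\ne0$, both $P$ and $Is^2+bs+mgc$ are Hurwitz. For $\operatorname{Re}s\ge0$, the map $z\mapsto\theta$ is then an isomorphism from the solutions of (6)–(8) onto $\ker H(s)$.

*Base columns.* The pose enters (2) only through $n$. Hence these columns give $s^2\Pi(z)=0$ and $s^2\Lambda(z)=g\,n\times\Pi(z)$. With $\mu=mc/m_t$, they are equivalent to
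$$\xi_h=\mu(3\theta_v+\Psi),\qquad\xi_v=-\mu(3\theta_h+C\Phi),\tag{9}$$
$$\xi_n=0\ \text{ and }\ \Lambda(z)=0\qquad\text{if }s\neq0.\tag{10}$$

*Two consequences.* The square geometry gives $y_2-y_3+y_4-y_5=4k\theta$. Its $n$-component, together with (6), yields the first equation below. The second follows from (3).
$$4\theta_n+S\Phi=0,\qquad\sum_{j=2}^5f_{je}y_j=m_tg\,\xi.\tag{11}$$
We also put $I_0=I/\mu-3mc$. It is positive, because $I>mc^2$ and $m_t>3m$.

### B. Lemma 1 and Its Proof

**Lemma 1.** *Let $\dot x=G(x,u)$ be analytic. Let $\sigma\mapsto x(\sigma)$ be an analytic immersion defined near $0\in\mathbb R^r$, with $G(x(\sigma),u_e)=0$. Assume that, at $(x(0),u_e)$, every left eigenvector $\ell$ of $G_x$ with $\ell G_u=0$ and eigenvalue in the closed right half-plane satisfies $\ell\,x'(0)\neq0$.*

*(a) Some smooth static feedback makes $x(0)$ Lyapunov stable, with each nearby trajectory converging exponentially to a point $x(\sigma)$. For $r=0$ this is exponential stability.*

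*(b) If $r=1$ and $DG(x(\sigma),u_e)$ is onto for small $\sigma\neq0$, some smooth static feedback makes $x(0)$ asymptotically stable.*

*Proof.* Choose coordinates $(\sigma,\rho)$ in which the family is $\rho=0$, and shift $u_e$ to $0$. Both $\dot\sigma$ and $\dot\rho$ vanish when $(\rho,u)=0$. The assumption is the Hautus test for the linearized $\rho$-equation. So some $u=L\rho$ gives that equation a Hurwitz matrix $A_L$.

(a) With $u=L\rho$ we have $\dot\rho=A_L\rho+O\big((|\sigma|+|\rho|)|\rho|\big)$ and $\dot\sigma=O(|\rho|)$. Thus $\rho$ decays exponentially, and $\sigma$ converges exponentially after moving by $O(|\rho(0)|)$.

(b) Some maximal minor of $DG(x(\sigma),0)$ is a nonzero analytic function of $\sigma$. By Cramer's rule, there are an integer $\nu\ge1$ and analytic functions $\rho_1(\sigma),u_1(\sigma)$ such that $DG$ maps $(0,\rho_1,u_1)$ to $\sigma^\nu\partial_\sigma$. Put
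$$e=\rho+\sigma^{\nu+1}\rho_1(\sigma),\qquad u=-\sigma^{\nu+1}u_1(\sigma)+Le,\qquad\zeta=\sigma^{2\nu+1}.$$
Taylor expansion in $(\rho,u)$ gives
$$\dot\sigma=-\zeta+O(|e|+|\sigma\zeta|),\qquad\dot e=A_Le+O\big((|\sigma|+|e|)|e|+|\sigma\zeta|\big).$$
Let $P_0>0$ solve $A_L^TP_0+P_0A_L=-\mathrm{Id}$, and set $V=\sigma^{2\nu+2}/(2\nu+2)+\kappa\,e^TP_0e$. For a constant $c_1$ independent of $\kappa$,
$$\dot V\le-\zeta^2+c_1|\zeta||e|-\kappa|e|^2+O\big((|\sigma|+|e|)(\zeta^2+|e|^2)\big).$$
For $\kappa>c_1^2$, this is negative definite near the origin. ∎

### C. Proof of Proposition 1

*1) Statement 1 Proof:* Let $s=0$ and $C\ne0$. Summing (7) and (8) over $j$ and using (11) gives (9). So the hidden modes correspond to $\ker H(0)$, and we may take them real.

Suppose $\Phi=\Psi=0$. Then (11) gives $\theta_n=0$, and (9) gives $\theta\cdot\xi=0$. But $\xi=k\theta+r_5\times\theta$ gives $\theta\cdot\xi=k|\theta|^2$. Therefore
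$$\Phi=\Psi=0\ \Longrightarrow\ \theta=0.\tag{12}$$

It remains to prove $\operatorname{rank}H(0)\ge2$. Put
$$\varepsilon=\frac{kf_{2e}}{mgc},\qquad\varrho=\frac{f_{3e}}{f_{2e}}\in(0,2),\qquad w=Cn-\varepsilon Sv.$$
The rows of $CH(0)$ are
$$W_2=ae_1\times w+2kw-kSh,\qquad W_4=ae_2\times w+2kw-kSh,$$
$$W_3=a(e_1+e_2)\times(Cn+\varrho\varepsilon Sv)+kSh .$$
Suppose they are parallel. Since $W_2\cdot w=W_4\cdot w=2k|w|^2\ne0$, we get $W_2=W_4$, so $w\parallel e_1-e_2$. As $w\cdot e_1=CS$, it follows that $w=CS(e_1-e_2)$ and $S\neq0$.

Taking norms gives $\varepsilon^2S^2=C^2\tau$, where $\tau=2S^2-1$. Hence $0<\tau<1$. In the frame $(h,v,n)$ we have $e_1+e_2=(2C,\varepsilon/C,\tau/S)$, and so
$$W_2=\big(a\varepsilon S^2-kS,\ -aC^2-2k\varepsilon S,\ (2k-a\varepsilon S)C\big),$$
$$W_3=\big(a\varepsilon(1-\varrho\tau)+kS,\ -2aC^2,\ 2a\varrho\varepsilon SC\big).$$
Write $W_2=\lambda W_3$. Eliminating $k$ from the last two components gives $2\lambda(1-\varrho\tau)=1+\tau=2S^2$. The first component then gives $\lambda=-1$. Hence $(2\varrho-1)\tau=3$, which contradicts $\varrho<2$ and $0<\tau<1$.

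*2) Statement 2 Proof:* Here $C=0$, $S^2=1$ and $v=e_2$. Let $z$ solve (6)–(10) with $\operatorname{Re}s\ge0$. Assume either $s\neq0$, or $s=0$ and all $\varphi_j=0$. We show that $z=0$.

In both cases, (8) or the assumption gives $\varphi_j=-S\theta_nI_zs/(I_zs+b)$. Then (11) becomes $(I_zs+4b)\theta_n=0$. Thus $\theta_n=0$, all $\varphi_j=0$, and all $y_{j,n}=0$.

Next, $0=y_{4,n}-y_{5,n}=a\theta_h$. So $\theta\parallel v$, and $\xi_v=0$ by (9). Now $0=y_{5,v}=-k\theta_v$. Hence $\theta=0$ and $\xi_j=y_j=\xi=\xi_hh$.

Summing (7) and using $\Psi=\xi_h/\mu$ gives
$$\big(I_0s^2+(b/\mu)s+f_{5e}\big)\xi_h=0 .$$
This polynomial is Hurwitz, so $\xi=0$. Finally (7) gives $\psi_j=0$.

*3) Statement 3 Proof:* Let $C\ne0$ and $s\neq0$. Through $y_5=0$ and (9), regard $\xi,\Phi,\Psi$ as real linear functions of $\theta$. Define
$$N=\{\theta\in\mathbb R^3:\ \xi_n=0,\ 4\theta_n+S\Phi=0\}.$$
The first form takes the value $k$ at $\theta=n$, so $\dim N\in\{1,2\}$. A hidden mode has $0\neq\theta\in N\otimes\mathbb C$.

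Sum (7) and (8) over $j$. The terms without $s$ cancel by (9) and (11). Dividing by $s$ gives
$$s\mathcal A+b\Psi=0,\qquad s\mathcal B+b\Phi=0,\tag{13}$$
where
$$\mathcal A=I(3\theta_v+\Psi)-mc\sum\xi_{j,h},$$
$$\mathcal B=C\Big[I(3\theta_h+C\Phi)+mc\sum\xi_{j,v}\Big]+SI_z(3\theta_n+S\Phi).$$

Let $\theta^0$ be the cross product of the coefficient vectors of the two forms defining $N$. Let $\chi(\alpha,\beta)$ be the value of $\mathcal A\Phi-\mathcal B\Psi$ at $\theta^0$. Either $\theta^0=0$ or $\theta^0$ spans $N$. So by (13), a hidden mode forces $\chi=0$.

The function $\chi$ is rational in the sines and cosines of $\alpha,\beta$, analytic for $C>0$, and independent of $J_b$. At $\alpha=\beta=0$, the space $N$ is spanned by $\theta=e_1+e_2$. For this vector,
$$\xi=k\theta,\qquad\mathcal A=-\mathcal B=kI_0,\qquad\Psi=k/\mu-3,\qquad\Phi=-k/\mu-3.$$
Thus $\mathcal A\Phi-\mathcal B\Psi=-6kI_0\ne0$. Hence $\{\chi=0\}$ has dimension at most one, and the corresponding poses form a null set.

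*4) Statement 4 Proof:* We first show that a fixed real $\theta\neq0$ lies in $N$ for only finitely many $n$. The vector $\xi=k\theta+r_5\times\theta$ is fixed and nonzero, so $\xi_n=0$ confines $n$ to a great circle. Using $S=n\cdot e_1$, $Ch=e_1-Sn$ and $Cv=n\times e_1$, the second condition in $N$ becomes
$$\mu(4-S^2)\,\theta\cdot n-3\mu S\,\theta\cdot e_1=S\,n\cdot(e_1\times\xi).$$
If this holds at infinitely many points of the circle, it holds on all of it. The left side is odd in $n$ and the right side is even, so both vanish. The right side forces $\xi\parallel e_1$. Then $S=0$ on the circle, and the left side forces $\theta\parallel e_1$. But then $\xi$ has a nonzero $e_3$-component, a contradiction.

Now fix $(\alpha,\beta)$ with $C>0$. The argument for (12) shows that $(\Phi,\Psi)$ is injective on $N$. So (13) has a nonzero solution in $N\otimes\mathbb C$ for at most two values of $s$, and these values do not depend on $J_b$. If $s$ is real, a hidden mode can be taken real. If $s$ is not real, $\theta$ is unique up to scale. Indeed, otherwise (13) would hold on all of $N$, and its real and imaginary parts would give $\Phi=\Psi=0$ there.

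Given $s$ and $\theta$, equations (6)–(8) determine $z$ independently of $J_b$. The condition $\Lambda(z)=0$ therefore reads
$$J_b\theta=\Gamma(s)\theta,$$
with a matrix $\Gamma(s)$ independent of $J_b$. Each nonzero component $\theta\cdot e_i$ fixes $J_i$. Call $J_b$ *bad* at $(\alpha,\beta)$ if it produces a hidden mode with $s\ne0$. There are two cases.

- **$N$ contains none of $e_1,e_2,e_3$.** Then every candidate $\theta$ has at least two nonzero components. The candidate directions form a set of dimension at most one, and all but finitely many have three nonzero components. So the bad $J_b$ form a set of dimension at most one.
- **$N$ contains some $e_i$.** This happens for finitely many $(\alpha,\beta)$. The bad $J_b$ satisfy $\det(J_b-\Gamma(s))=0$, so they form a set of dimension at most two.

All these sets are semialgebraic, and $(\alpha,\beta)$ is confined to $\{\chi=0\}$. By the dimension theory of semialgebraic sets [12], the union of the bad $J_b$ has dimension at most two. It therefore lies in a proper algebraic subset of $\mathbb R^3$. The set of bad designs is then semialgebraic and null, so it also lies in a proper algebraic set. ∎

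### D. Proof of Theorem 1

*1) Statement 1 Proof:* A regular admissible pose has no hidden mode, so Lemma 1(a) applies with $r=0$.

At a locked pose, take the family of equilibria parametrized by $(\alpha_2,\alpha_3,\alpha_4)$. On its tangent vectors, (4) takes the values $b\varphi_j$. By Proposition 1 these are not all zero, so Lemma 1(a) applies.

At a singular pose, give all four units the angles $(\alpha+\sigma\alpha',\beta+\sigma\beta')$. Let $R_\sigma$ be the corresponding joint rotation. Keep the position fixed and give the base the attitude $RR_0R_\sigma^T$. This is an analytic curve of equilibria with input $u_e$. On its tangent vector, (4) equals $b(\Phi\alpha'+\Psi\beta')$.

By Proposition 1, this value is nonzero for $(\alpha',\beta')$ off one line. Also, $\det H(0)$ is a nonzero analytic function of $(\alpha,\beta)$, and its lowest-order Taylor term at the given pose vanishes on only finitely many lines. Choose $(\alpha',\beta')$ off all these lines. For small $\sigma\ne0$ the pose is then regular, so $DG$ is onto. Lemma 1(b) applies.

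*2) Statement 2 Proof:* At a singular pose there is $\ell\ne0$ with $\ell G_x=0$ and $\ell G_u=0$. Extended by zero on the controller states, $\ell$ annihilates every closed-loop Jacobian. That Jacobian is not Hurwitz, which excludes exponential stability.

*3) Statements 3 and 4 Proof:* All $f_{je}$ are positive. By Statement 1, $x_e$ has an open neighborhood from which the closed loop converges with positive thrusts. Since $\mathcal K$ is null, this neighborhood contains a state with $q_p\notin\mathcal K$. Proposition 2 steers $x(0)$ to that state, with nonnegative thrusts if the design is generic. ∎

### E. Proof of Proposition 2

Let $\Sigma^0$ be the model without gravity, friction and springs. Treat the force $F=f_5d_5\in\mathbb R^3$ as an input, so that $u=(f_2,f_3,f_4,F)$ in this subsection. Then $\Sigma^0$ reads
$$\nabla_{\dot q}\dot q=Y_u(q),$$
where $\nabla$ is the Levi-Civita connection of (1). The fields $Y_u$ are analytic, $SE(3)$-invariant and linear in $u$. We let $u$ range either over $\mathbb R^6$ or over the subspace $f_2=f_3=f_4=0$.

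Let $\mathcal S$ be the module of vector fields generated by the $Y_u$ and their iterated symmetric products $\langle X:Y\rangle=\nabla_XY+\nabla_YX$. It is closed under this product. Let $\mathcal K$ be the set of $q_p$ at which $\mathcal S$ fails to span $T_qQ$. By analyticity, $\mathcal K$ is closed, and it is null unless it equals $\mathbb T^6$.

Steps 1 and 2 prove steering outside $\mathcal K$. Steps 3 and 4 prove that $\mathcal K\ne\mathbb T^6$. We use three facts about analytic control-affine systems with unrestricted inputs [7], [8], [11, Chs. 5 and 8].

- **(i)** The rank of the Lie algebra of the system is constant along trajectories.
- **(ii)** Suppose this rank is full on a connected manifold and the Poisson stable points of the drift are dense. Then piecewise constant inputs join any two states.
- **(iii)** If the rank is full, then from each state some piecewise constant input has an endpoint map that is a submersion with respect to the positive durations of its pieces.

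*1) Steering $\Sigma^0$ between rest states:* Let $Q^\circ=\{q_p\notin\mathcal K\}$. Let $Z$ be the geodesic spray and $Y^{\rm v}$ the vertical lift of $Y$. We have $[X^{\rm v},[Z,Y^{\rm v}]]=\langle X:Y\rangle^{\rm v}$, and $[Y^{\rm v},Z]$ projects to $Y$ [6]. So the open set $\mathcal O\subset TQ$ where the Lie rank is full contains $TQ^\circ$.

The metric is complete, so a geodesic joins any two points of $Q^\circ$. By (i), its lift lies in $\mathcal O$. Hence $TQ^\circ$ lies in a single connected component $\mathcal O_0$ of $\mathcal O$. This component is invariant under the dynamics and under translations.

The quotient of $Q$ by the translations in $\mathbb Z^3$ is compact. By Poincaré recurrence, Poisson stable points of $Z$ are dense in $\mathcal O_0/\mathbb Z^3$. By (ii), any two states of $\mathcal O_0$ can be joined up to a lattice translation.

Fix a rest state $x_0$ over $Q^\circ$. Let $\mathcal T$ be the set of $w\in\mathbb R^3$ such that the translate $x_0+w$ is reachable from $x_0$. This set is closed under addition. It is also symmetric, because $\Sigma^0$ is reversible in time. So $\mathcal T$ is a group, and $\mathcal T+\mathbb Z^3=\mathbb R^3$.

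The group $\mathbb R^3/\mathcal T$ is thus finitely generated and divisible, hence trivial. The lattice translation can therefore be removed, and any two rest states over $Q^\circ$ can be joined. By starting with the input in (iii) and then steering to the target, we can do this with an endpoint map that is a submersion.

*2) Return to the full model:* Let the two given states have mechanical parts $(q_0,\dot q_0)$ and $(q_1,\dot q_1)$. Take the input of Step 1 from $(q_0,0)$ to $(q_1,0)$. Restrict its durations to a small closed 24-dimensional ball on which the endpoint map $E_0$ is a diffeomorphism onto a neighborhood of $(q_1,0)$.

In the full model, put $t=\delta\tau$ and multiply the thrusts by $\delta^{-2}$. In the time $\tau$, the model is $\Sigma^0$ with friction multiplied by $\delta$, and with gravity and springs multiplied by $\delta^2$. The endpoints become $(q_i,\delta\dot q_i)$.

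Before each piece of the input, insert an interval of $\tau$-length $\delta$ with zero thrust. During it, the servos turn $d_5$ at constant rates to the direction of the next $F$. That force is then produced with $f_5\ge0$. Add one last such interval to set the final servo angles.

The resulting endpoint maps $E_\delta$ are continuous and converge uniformly to $E_0$ as $\delta\to0$. By the Brouwer degree, their images contain a fixed neighborhood of $(q_1,0)$ for all small $\delta$. So they contain $(q_1,\delta\dot q_1)$. The total time is $O(\delta)$.

*3) Full rank with six inputs, for every design:* Take $q_p=0$. There the input covectors $MY_u$ have no joint components. They span all base wrenches, since $\det H(0)\neq0$ at the level pose. It suffices to show that the six joint components of $M\nabla_{Y_u}Y_u$ are linearly independent quadratic forms in $u$.

Follow the free motion with $\dot q(0)=Y_u$. The covector $M(\dot q-Y_u)$ vanishes at $t=0$ and has derivative $-M\nabla_{Y_u}Y_u$ there. Its joint components are
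$$\pi_j\cdot e_1-k_jf_j\sin\beta_j\qquad\text{and}\qquad\pi_j\cdot R_x(\alpha_j)e_2,$$
where $\pi_j$ is the angular momentum of link $j$ about its pivot.

Restrict to inputs whose base twist $(\xi,\theta)$ has $\theta\cdot e_3=0$. The pivot velocities are then $\xi_j=w+\zeta_je_3$. The horizontal vector $w$ and the numbers $\zeta_2,\zeta_3,\zeta_4$ are arbitrary. At $t=0$ we have $\pi_j=0$, that is, $I\,\theta_j\times e_3=mc\,w$.

The inertial derivative of $\pi_j$ is $mc\,\xi_j\times(\theta_j\times d_j)$, plus a reaction torque orthogonal to both joint axes. So, with $\kappa=m^2c^2/I$, the six forms are, up to sign,
$$\kappa\zeta_jw_2+k_jf_j\dot\beta_j\qquad\text{and}\qquad\kappa\zeta_jw_1\qquad(j=2,3,4).$$
The last three are independent and vanish on the subspace $w=0$. On that subspace the first three equal $-k_jf_j\,\theta\cdot e_2$.

When $w=0$, the momentum $\Pi$ is vertical and $\Lambda\cdot e_3=0$. So $F$ is vertical, with $F\cdot e_3=f_2-f_3+f_4$. Hence $f_2,f_3,f_4$ are linear coordinates on this three-dimensional subspace, and the first three forms are independent on it. All six forms are therefore independent.

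*4) Full rank with $F$ alone, for a generic design:* Use $l=I/(mc)$ and $\iota=I_z/m$ as parameters, and divide the joint equations by $m$. The connection, the fields $Y_F$ and their iterated products are rational in the parameters. Where all $\cos\beta_j\ne0$, they are regular at
$$m=m_5=\iota=k=0,\qquad l>0,\qquad J_1=J_2\neq J_3,\qquad J_1>m_ba^2,$$
because the rescaled mass matrix there is block triangular with invertible diagonal blocks. It suffices to prove full rank at one such configuration for these limiting values. A $12\times12$ determinant of iterated products is then a nonzero rational function of the design.

In the limit, the base is a rigid body pushed by $F$ at $r_5$. With inertial time derivatives, each link obeys
$$l\big(\ddot d_j+|\dot d_j|^2d_j\big)=P_j\ddot p_j,$$
where $p_j$ is the pivot position and $P_j$ is the projection onto $d_j^\perp$. We use $d_j\in\mathbb S^2$ as local coordinates for the joints.

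Let $\Lambda_5$ be the angular momentum of the base about pivot 5, and put $\eta_j=l\dot d_j-P_j\dot p_j$. The span of the $Y_F$ is the common kernel of $\Lambda_5,\eta_2,\eta_3,\eta_4$. Under $Y_F$, pivot $j$ has velocity
$$w_j=F/m_b+\big(J_b^{-1}(r_5\times F)\big)\times r_j .$$
Along the free motion with initial velocity $Y_F$, we have at $t=0$
$$\dot\Lambda_5=-w_5\times F,\qquad\dot\eta_j=(d_j\cdot w_j)P_jw_j/l .\tag{14}$$
These are the values of $\Lambda_5$ and $\eta_j$ on $-\nabla_{Y_F}Y_F$.

The map $F\mapsto w_5$ has the orthogonal eigenvectors $r_5$, $e_3$ and $e_3\times r_5$. Their eigenvalues are distinct:
$$\frac1{m_b},\qquad\frac1{m_b}+\frac{|r_5|^2}{J_1},\qquad\frac1{m_b}+\frac{|r_5|^2}{J_3}.$$
So the vectors $w_5\times F$ span $\mathbb R^3$, and $\mathcal S$ projects onto all base twists. It remains to obtain the six joint directions.

Let $F$ be an eigenvector. By (14), subtracting input fields from $\nabla_{Y_F}Y_F$ leaves a field that fixes the base. On $(\mathbb S^2)^3$, this field is a nonzero constant multiple of $\operatorname{grad}U_1$, where
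$$U_1=\sum\vartheta_j,\qquad\vartheta_j=(d_j\cdot w_j)^2.$$
With the base at rest, free links move along great circles. So on fields that fix the base, $\nabla$ is the round connection, and
$$\langle\operatorname{grad}U:\operatorname{grad}V\rangle=\operatorname{grad}(\operatorname{grad}U\cdot\operatorname{grad}V).$$
Hence $\mathcal S$ contains $\operatorname{grad}U_i$ for all $i$, where $U_{i+1}=\operatorname{grad}U_1\cdot\operatorname{grad}U_i$.

Since $|\operatorname{grad}\vartheta_j|^2=4\vartheta_j(|w_j|^2-\vartheta_j)$, each $U_i$ is a polynomial in the $\vartheta_j$. Its leading part is a nonzero multiple of $\sum\vartheta_j^i$. The Jacobian of $(U_1,U_2,U_3)$ with respect to $(\vartheta_2,\vartheta_3,\vartheta_4)$ thus has a nonzero multiple of the Vandermonde determinant as its leading part. If all $w_j\neq0$, the span of $\mathcal S$ therefore contains each $\operatorname{grad}\vartheta_j$ on an open dense set.

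For $F=r_5$ we have $w_j=r_5/m_b$. For $F=e_3$ we have $w_j=(1/m_b+r_5\cdot r_j/J_1)e_3\neq0$. At a generic point, the two resulting gradients span the tangent plane of each sphere. This gives all six joint directions. ∎

### F. Proof of Proposition 3

Let $C\neq0$. Let $\mathcal M(s)$ be the $12\times12$ matrix formed by the six joint columns of $s^2M+sD+K$ and by $B$. By Appendix A, for $\operatorname{Re}s\ge0$ it is singular exactly when $H(s)$ is. A right null vector of $\mathcal M(s)$ gives a solution of the linearized model that is proportional to $e^{st}$ and keeps the base at rest.

With base and joint blocks labeled $b$ and $p$, the decoupling matrix of [1] at the equilibrium is
$$D_2=B_b-M_{bp}M_{pp}^{-1}B_p.$$
It is the Schur complement of $M_{pp}$ in the matrix formed by the joint columns of $M$ and by $B$. Keeping only the $s^2$ terms in (7)–(8) shows that this matrix is invertible exactly when $H(\infty)$ is.

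It therefore suffices to find poses where $\det H(\infty)\ne0$ and $\det H$ has a zero with positive real part. Let $\beta\to0$, with $\cos\alpha=-kS/(4a)$ and $\sin\alpha>0$. By (5), the $v$- and $n$-columns of $H$ tend to $(-a,-a,0)^T$ and $(2k,0,2k)^T$.

Put $P_1=Is^2+mgc$ and $P_2=Is^2+bs+mgc$. The $h$-column, divided by $S$, tends to
$$k\left(-\frac{P_1}{P_2},\quad-\frac14+\frac{P_1+a(mcs^2+f_{3e})}{P_2},\quad-\frac14-\frac{P_1+a(mcs^2+f_{2e})}{P_2}\right)^T.$$
Consequently,
$$\frac{\det H(s)}S\longrightarrow ak^2\,\frac{Is^2-bs+mgc+2a(f_{3e}-f_{2e})}{Is^2+bs+mgc}.$$
The convergence is locally uniform in $\operatorname{Re}s>0$, and it also holds at $s=\infty$.

The limit at infinity is $ak^2\ne0$. The roots of the numerator have sum $b/I>0$, so one of them has positive real part. By Rouché's theorem, $\det H$ has such a zero for all small $\beta\ne0$. Both properties persist at nearby poses.

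Under the controller of [1], the states at the target pose with zero twist and zero twist derivative form an invariant manifold. The motion on it is the zero dynamics, whatever the gains. Its linearization has an eigenvalue with positive real part, so the equilibrium is unstable. ∎
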